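# Aggregation Without a Tree: Minimax Lower Bounds for Equi-Sparse Regression on Every Compositional Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative-shift regression reduces dimension by merging taxa that share a coefficient. Li, Li and Chen (2020) bounded its prediction error when a known tree guides the merging. They also proposed a tree-free equi-sparsity version, without a guarantee. We show how little any tree-free guarantee can offer, in terms of in-sample minimax risk under Gaussian noise and an arbitrary fixed compositional design.

Suppose that all coefficients belong to a fixed, known, finite set with at least two elements. Then uniformly consistent prediction is possible if and only if a ridge-type estimator, which merges nothing, is uniformly consistent over a whole cube of coefficient vectors. This follows from a finite-sample lower bound that needs no eigenvalue condition and whose exponential term has the best possible constant.

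If the coefficients are bounded and take at most $K\ge2$ unknown values, the gain over the ridge-type estimator is at most logarithmic on every design. We construct designs that attain the order of this factor. We also give a design on which the unit-weight equi-sparsity estimator is inconsistent for every tuning parameter, although the rate $1/n$ is attainable.

*Keywords:* Clustered lasso; Compositional data; Discrepancy theory; Equi-sparsity; Minimax lower bound.

## 1 Introduction

Microbiome studies record the relative abundances of many taxa, often on few subjects. The relative-shift model of Li et al. (2020) regresses an outcome linearly on these proportions. Taxa with equal coefficients can then be replaced by their sum. The natural form of parsimony is therefore *equi-sparsity* (She, 2010), meaning that the coefficient vector has few distinct entries.

Li et al. (2020) pursued equi-sparsity in two ways. The first builds on Yan and Bien (2021) and merges taxa along a known taxonomic tree. When bounded coefficients are constant on $K$ branches, two of their estimators have prediction error of order $K\sqrt{\log(p)/n}$ on every compositional design with $n$ samples and $p$ taxa. The second uses no tree and penalizes all pairwise differences. It performed well in their simulations but was not analyzed. Later work has treated tree aggregation under measurement error (Li and Wang, 2026) and Bayesian learning of the aggregation pattern (Xu and Hu, 2026).

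How much of the guarantee survives without the tree? It cannot survive on all designs, as the identity matrix shows. However, compositional designs may have low rank, rare taxa and strongly dependent columns. One could hope that on some of them the data reveal the groups, so that equi-sparsity makes an otherwise hopeless prediction problem solvable.

The literature points in both directions. Ke et al. (2015) obtained oracle properties for separated groups under regularity conditions on the design. Gamarnik and Zadik (2018) recovered discrete coefficients from a single observation at very low noise. On the negative side, the closest work is She et al. (2022). They proved minimax lower bounds under equi-sparsity and observed that the saving is small unless there are many responses. Their bounds involve restricted eigenvalue constants of the design, and their class allows the group values to be arbitrarily close.

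For discrete priors, asymptotically exact Bayes risks are known when the design has independent Gaussian entries (Reeves and Pfister, 2019). For arbitrary designs, Juditsky and Nemirovski (2018) determined the minimax risk over the cube up to a logarithmic factor. A lower bound over the cube, however, does not pass to its equi-sparse subsets.

In this paper, we show that the hoped-for designs do not exist. We compare the minimax risk under equi-sparsity with a computable ridge benchmark, one design at a time. The comparison holds even when the group values are known and well separated, so that only the group labels are missing. To our knowledge, no earlier bound gives such a comparison for arbitrary designs.

The main step is a rounding argument. If two-valued coefficient vectors are easy to predict, then their mean vectors must closely approximate the mean vectors of all bounded coefficients. They then inherit the difficulty of the larger problem.

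## 2 Relative-Shift Regression Without a Tree

We observe
$$y=X\beta^*+\varepsilon, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is fixed, with rows $x_i^T$ and columns $X_j$. For $\Theta\subset\mathbb R^p$, the minimax prediction risk is
$$R(\Theta)=\inf_{\hat\mu}\sup_{\beta^*\in\Theta}\frac1nE\|\hat\mu(y)-X\beta^*\|^2 .$$
The estimator may depend on $X$, $\Theta$ and the noise level. It need not be equi-sparse or efficiently computable.

We consider three classes:

1. *No aggregation:* the cube $[-M,M]^p$.
2. *Unknown values:* the set $\mathcal E(K,M)$ of vectors in the cube with at most $K$ distinct entries.
3. *Known values:* the set $V^p$, where $V\subset\mathbb R$ is finite.

A vector with $K$ distinct entries is constant on $K$ branches of some tree. Thus $\mathcal E(K,M)$ is the class treated in Corollary 1 of Li et al. (2020), with the tree withheld. Their tree-free estimator, with its default unit weights, is
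$$\hat\beta_\lambda\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\sum_{j<k}|\beta_j-\beta_k|\Big\}. \tag{2}$$

## 3 A Regularization Benchmark Without Aggregation

Fix $M>0$, let $\sigma^2$ be the noise variance, and put $A=(M/\sigma)X$. Choose
$$Q_*\in\arg\max\{\log\det(I+AQA^T):\ Q\succeq0,\ Q_{jj}=1\text{ for all }j\}. \tag{3}$$
This convex program also gives the capacity of a Gaussian channel under per-antenna power constraints (Vu, 2011). The matrix $\Sigma=AQ_*A^T$ is unique by strict concavity. Define
$$H=(I+\Sigma)^{-1},\qquad \hat\mu_M=\Sigma Hy,\qquad d(M)=\operatorname{tr}(\Sigma H),\qquad D(M)=\frac{\sigma^2d(M)}{n}.$$

The fit $\hat\mu_M$ is a generalized ridge regression of the kind used for microbiome data by Randolph et al. (2018). Its kernel is computed from the design and $M/\sigma$ alone. It has $d(M)$ degrees of freedom, and it makes no attempt to find groups.

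## 4 Theory

We use the same conditions on the noise and the design as Li et al. (2020). Throughout, $c$ and $C$ denote positive universal constants. All proofs are in Appendix A.

**Assumption 1.** $\varepsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$.

**Assumption 2.** $X$ has nonnegative entries and unit row sums.

**Lemma 1.** *Under Assumptions 1–2, $0<D(M)\le M^2$. Moreover, for every $M'>0$,*
$$\sup_{\|\beta^*\|_\infty\le M'}\frac1nE\|\hat\mu_M-X\beta^*\|^2\le\Big(1+\frac{M'^2}{M^2}\Big)D(M).$$

Hence risk $2D(M)$ is available on the whole cube $[-M,M]^p$. We ask how far below this level equi-sparsity can go.

### 4.1 Known and Separated Values

Let $V$ be finite with at least two elements, and let $2\Delta$ be its smallest gap. Define
$$N_\kappa=\#\{j:\Delta\|X_j\|>\kappa\sigma\},\qquad h=\frac1n\sum_{i,j}x_{ij}^2 .$$
The number $N_\kappa$ counts the taxa whose individual signal-to-noise ratio exceeds $\kappa$. The number $h$ is the average Simpson index of the samples, and $h\le1$.

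**Theorem 1.** *Under Assumptions 1–2, for every such $V$ and every $\kappa\ge1$,*
$$R(V^p)\ \ge\ c\,\kappa^{-3}e^{-\kappa^2/2}\,\frac{\sigma^2\{d(\Delta)-N_\kappa\}}{n}. \tag{4}$$
*In particular, with $\Lambda=1+h\Delta^2/D(\Delta)$,*
$$R(V^p)\ \ge\ c\,\Lambda^{-5/2}e^{-\Lambda/2}\,D(\Delta). \tag{5}$$

Take $V=\{-M,M\}$ for illustration. If every taxon has a bounded individual signal-to-noise ratio, (4) shows that knowing $\beta^*\in\{-M,M\}^p$ is worth only a constant factor over knowing $\beta^*\in[-M,M]^p$. A gain that is polynomial in $n$ requires at least $d(M)/2$ taxa with signal-to-noise ratio of order $\sqrt{\log n}$ or larger. No pattern of dependence among the columns avoids this.

Since $h\le1$, (5) also gives a lower bound that depends only on $D(\Delta)$ and $\Delta$. This yields a complete criterion for consistency.

**Corollary 1.** *Fix $M$, $K$ and a set $V\subset[-M,M]$ with $2\le|V|\le K$. Consider any sequence of designs and noise levels satisfying Assumptions 1–2. The following are equivalent:*

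1. $R(V^p)\to0$;
2. $R(\mathcal E(K,M))\to0$;
3. *the maximum risk of $\hat\mu_\Delta$ over $[-M,M]^p$ tends to zero;*
4. $D(\Delta)\to0$.

Thus equi-sparsity alone never makes uniformly consistent prediction possible where it was impossible before. In contrast, for fixed $K$, $M$ and $\sigma$, the correct tree gives consistency on every compositional design with $\log(p)/n\to0$.

### 4.2 Unknown Values

Estimator (2) is not told the group values. In that setting the possible gain is much smaller.

**Theorem 2.** *Under Assumptions 1–2, for every $K\ge2$ and $M>0$,*
$$\frac{D(M)}{150}\Big\{1+\frac{\log\{M^2/D(M)\}}{\lfloor\log_2K\rfloor}\Big\}^{-1}\ \le\ R(\mathcal E(K,M))\ \le\ 2D(M). \tag{6}$$

**Corollary 2.** *In the setting of Theorem 2, suppose some estimator has risk at most $\epsilon M^2$ throughout $\mathcal E(K,M)$, where $0<\epsilon\le1$. Then, throughout $[-M,M]^p$, the risk of $\hat\mu_M$ is at most*
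$$300\,\epsilon M^2\Big\{1+\frac{\log(1/\epsilon)}{\lfloor\log_2K\rfloor}\Big\}.$$

So on any design where the bound of Li et al. (2020) can be achieved without the tree, it can also be achieved without equi-sparsity, up to one logarithm. Letting $K\to\infty$ in (6) confirms that $D(M)$ has the order of the minimax risk on the cube. The gains below are therefore not caused by a loose benchmark.

## 5 Examples

Assumption 1 is in force throughout this section.

### 5.1 Example I: The Exponent in Theorem 1

**Proposition 1.** *Let $n=tp$, and let each coordinate vector of $\mathbb R^p$ occur $t$ times as a row of $X$. Let $V$ be as in Theorem 1, and suppose $\kappa:=\sqrt t\,\Delta/\sigma\ge1$. Then $N_\kappa=0$, $\Lambda=2+\kappa^2$, and*
$$R(V^p)\le13\,\kappa e^{-\kappa^2/2}D(\Delta).$$

Hence the constant $1/2$ in the exponents of (4) and (5) cannot be reduced, for any $V$.

### 5.2 Example II: The Logarithm in Theorem 2

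**Proposition 2.** *Let $M\le\sigma$, and let $K,\ell\ge2$ be integers. There is a compositional design for which*
$$c\,\ell\log K\le\log\{M^2/D(M)\}\le C\ell\log K\qquad\text{and}\qquad R(\mathcal E(K,M))\le\frac{128\,D(M)}{\ell}.$$

The factor in (6) therefore has the right order jointly in $K$ and $M^2/D(M)$. The design replicates a few generic mixtures so often that each one reveals $\ell$ coefficients at once.

### 5.3 Example III: Diverse Communities

The first simulation of Li et al. (2020) uses diverse random compositions, as many taxa as training samples, and unit signal-to-noise ratio. The next result treats a Dirichlet analogue.

**Proposition 3.** *Let the rows of $X$ be independent and uniform on the simplex, with $p\ge\max(n,9)$ and $\sigma^2=M^2/p$. Then $E_X\,R(\{-M,M\}^p)\ge c\sigma^2$.*

The trivial fit $\hat\mu=y$ has risk $\sigma^2$. Two groups with known values thus give at most a constant-factor improvement on it.

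### 5.4 Example IV: The Equi-Sparsity Estimator

The preceding bounds apply to all estimators. Estimator (2) can do much worse than they require.

**Proposition 4.** *For every even $n$, there are a compositional design with $p\le Cn^{3/2}$ and a vector $\beta^*\in\{-M,M\}^p$ with the following properties. First, $R([-M,M]^p)\le(M^2+2\sigma^2)/n$. Second, with probability at least $1-4e^{-n/125}$, every solution of (2), for every $\lambda\ge0$, satisfies*
$$\frac1n\|X\hat\beta_\lambda-X\beta^*\|^2\ge\frac{\min(M^2,\sigma^2)}{320}.$$

The event does not depend on $\lambda$, so the conclusion also covers tuning by cross validation.

## 6 Discussion

The dimension reduction in the theory of Li et al. (2020) comes from knowing which taxa may be merged. A small number of groups does not improve minimax consistency on any sequence of compositional designs. Our core inequalities hold for all real matrices. Compositionality supplies the bounds $h\le1$ and $|x_i^T\beta|\le\|\beta\|_\infty$, which remove $n$ and $p$ from the comparisons.

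The results have limits. Theorems 1 and 2 concern worst-case, in-sample risk. They allow large gains at particular coefficient vectors, for example when nearly all taxa lie in one group. The constants are not optimized, so the bounds do not conflict with gains seen in small simulations. Proposition 4 concerns unit weights only.

Two questions remain open. One is the exact power of $\kappa$ in (4), where our upper and lower bounds differ by a factor of order $\kappa^4$. The other is a design-by-design theory for partial taxonomic information, between a known tree and none.

## A Proofs of the Theoretical Results

### A.1 Preliminaries

Let $z,z',z_0,z_1$ be standard Gaussian vectors, independent of each other and of all signals. Let $\Phi$ be the standard normal distribution function. Write $\operatorname{mmse}(\theta\mid Y)=E\|\theta-E(\theta\mid Y)\|^2$, and write $I(\cdot\,;\cdot)$ for mutual information.

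A random vector $\xi$ has *variance proxy* $v$ if $Ee^{\langle u,\xi\rangle}\le e^{v\|u\|^2/2}$ for all $u$. This implies $E\xi\xi^T\preceq vI$. We use five known facts, in which $\theta$ is a bounded random vector.

**(F1)** (Guo et al., 2005.) The derivative of $t\mapsto I(\theta;\sqrt t\,\theta+z)$ is $\frac12\operatorname{mmse}(\theta\mid\sqrt t\,\theta+z)$, which is nonincreasing in $t$.

**(F2)** If $z$ is independent of $(\theta,U)$, then $I(\theta;\theta+z\mid U)\le\frac12E\|\theta-f(U)\|^2$ for every $f$. Indeed, the left side is at most the mean Kullback–Leibler divergence of $N(\theta,I)$ from $N(f(U),I)$.

**(F3)** If $\xi$ has variance proxy $v$, then $E\|E(\xi\mid Y)\|^2\le2vI(\xi;Y)$. To see this, apply the Donsker–Varadhan inequality to the conditional law of $\xi$ and the function $\langle u,\xi\rangle$, with $u=E(\xi\mid Y)/v$. Compare Russo and Zou (2016).

**(F4)** (Gram–Schmidt walk; Bansal et al., 2019.) Let $v_1,\dots,v_p$ have Euclidean norm at most one, and let $b\in[-1,1]^p$. There is a random $s\in\{-1,1\}^p$ such that $\sum_j(s_j-b_j)v_j$ has variance proxy $40$.

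**(F5)** (Restricted invertibility; Bourgain and Tzafriri, 1987, in the form of Spielman and Srivastava, 2012.) Let $L\ne0$ be an $m\times m$ matrix. There is a set of at least $\lfloor\|L\|_F^2/(4\|L\|_{\rm op}^2)\rfloor$ coordinates such that $\|Lv\|^2\ge\|L\|_F^2\|v\|^2/(4m)$ for all $v$ supported on that set.

For an arbitrary real matrix $A$ with columns $a_j$, define $Q_*$, $\Sigma$, $H$ and $d=d_A=\operatorname{tr}(\Sigma H)$ as in Section 3. Let $r_\pm=r_\pm(A)$ be the minimax value of $E\|\hat\theta-As\|^2$ over $s\in\{-1,1\}^p$ when $As+z$ is observed. Every prior on sign vectors has Bayes risk at most $r_\pm$.

### A.2 The Benchmark

*Proof of Lemma 1.* For any real $A$, first-order optimality in (3) gives
$$\operatorname{tr}(HAQA^T)\le d\qquad\text{whenever }Q\succeq0\text{ and }\max_jQ_{jj}\le1. \tag{A.1}$$
Diagonal entries below one are allowed, because raising them to one cannot decrease the left side.

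Taking $Q=bb^T$ gives $\|H^{1/2}Ab\|^2\le d$ for $b\in[-1,1]^p$. Since $H^2\preceq H$ and $(\Sigma H)^2\preceq\Sigma H$,
$$E\|\Sigma H(Ab+z)-Ab\|^2=\|HAb\|^2+\operatorname{tr}\{(\Sigma H)^2\}\le(\|b\|_\infty^2+1)\,d \tag{A.2}$$
for every $b\in\mathbb R^p$. Rescaling gives the risk bound.

For $A=(M/\sigma)X$, the entries of $Q_*$ lie in $[-1,1]$, so $x_i^TQ_*x_i\le1$. Hence $d\le\operatorname{tr}\Sigma\le nM^2/\sigma^2$. Finally, $d>0$ because $X\ne0$. ∎

We record one further consequence. The quantity $\operatorname{df}(G)=\operatorname{tr}\{G(I+G)^{-1}\}$ is the Bayes risk for estimating $\theta\sim N(0,G)$ from $\theta+z$. It is at most the risk of the linear rule $\Sigma H$, which is $\operatorname{tr}(H^2G)+\operatorname{tr}\{(\Sigma H)^2\}$. Therefore, for every $Q$ as in (A.1),
$$\operatorname{df}(AQA^T)\le2d. \tag{A.3}$$

### A.3 Unknown Values

We build priors one binary digit at a time. Each digit is the sign of a Gaussian vector, as in the rounding of Goemans and Williamson (1995) and Nesterov (1998).

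**Lemma 2.** *Let $A\ne0$. Let $\rho^2\ge d$ satisfy $\|Ab\|^2\le\rho^2$ on $[-1,1]^p$. Let $g_1,g_2,\dots$ be independent $N(0,Q_*)$ vectors, and put $\theta_j=A\sum_{i=1}^j2^{-i}\operatorname{sign}(g_i)$. For every integer $J\ge1$,*
$$r:=\sup_{j\le J,\ 0<t\le1}\operatorname{mmse}(\sqrt t\,\theta_j\mid\sqrt t\,\theta_j+z)\ \ge\ \frac{d}{150\{1+J^{-1}\log(\rho^2/d)\}}.$$

*Proof.* Fix $1\le j\le J$. Put $Y=\theta_j+z$ and $I_j=I(g_1;Y)$. We first show that $r$ and $I_j$ cannot both be small.

The vector $\xi=H^{1/2}Ag_1$ is Gaussian with covariance $\Sigma H\preceq I$. It has variance proxy one, and $E\|\xi\|^2=d$. The vector $w=H^{1/2}\theta_j$ satisfies $\|w\|^2\le d$ by (A.1). Since $E\{\operatorname{sign}(g_1)g_1^T\}=\sqrt{2/\pi}\,Q_*$, we have $E\langle w,\xi\rangle=d/\sqrt{2\pi}$.

Let $\bar w=E(w\mid Y)$. Then $E\|w-\bar w\|^2\le r$ and $\|\bar w\|^2\le d$. By the Cauchy–Schwarz inequality and (F3),
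$$\frac d{\sqrt{2\pi}}=E\langle w-\bar w,\xi\rangle+E\langle\bar w,E(\xi\mid Y)\rangle\le\sqrt{rd}+\sqrt{2dI_j}.$$
It follows that
$$d/(2\pi)\le2r+4I_j. \tag{A.4}$$

Next we bound $\sum_jI_j$. Put $F_j(t)=I(\theta_j;\sqrt t\,\theta_j+z)$ and $F_0=0$. By (F1), $F_j'(t)\le r/(2t)$ on $(0,1]$. Given $g_1$, the vector $\theta_j$ is a known shift of a copy of $\theta_{j-1}/2$. The chain rule therefore gives
$$F_j(1)=I_j+F_{j-1}(1/4)\ge I_j+F_{j-1}(1)-r\log2 .$$
Summing over $j$, we get $\sum_{j\le J}I_j\le F_J(1)+Jr\log2$.

Let $t_0=d/(8\pi\rho^2)<1$. By (F2), $F_J(t_0)\le d/(16\pi)$. Hence
$$F_J(1)\le\frac d{16\pi}+\frac r2\log\frac1{t_0}.$$
Averaging (A.4) over $j$ now yields
$$\frac d{4\pi}\le r\Big\{2+4\log2+\frac2J\log\frac{8\pi\rho^2}d\Big\}.$$
The claim follows because $4\pi\{2+4\log2+2\log(8\pi)\}<150$. ∎

*Proof of Theorem 2.* Take $A=(M/\sigma)X$, $\rho^2=nM^2/\sigma^2$ and $J=\lfloor\log_2K\rfloor$. Assumption 2 and Lemma 1 give the conditions on $\rho$.

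For $j\le J$ and $t\le1$, the vector $M\sqrt t\sum_{i\le j}2^{-i}\operatorname{sign}(g_i)$ lies in $\mathcal E(K,M)$. Hence $R(\mathcal E(K,M))\ge\sigma^2r/n$, and Lemma 2 gives the lower bound. The upper bound is Lemma 1. ∎

*Proof of Corollary 2.* The risk of $\hat\mu_M$ is at most $2D(M)$. If $D(M)\le\epsilon M^2$, we are done. Otherwise $\log\{M^2/D(M)\}\le\log(1/\epsilon)$, and (6) gives the claim. ∎

### A.4 Known Values

The next lemma shows that the vertices inherit the difficulty of the cube whenever their images approximate its image well.

**Lemma 3.** *Suppose that for each $b\in[-1,1]^p$ there is $s\in\{-1,1\}^p$ with $\|A(s-b)\|^2\le\delta$. Then $d\le C(r_\pm+\delta)$.*

*Proof.* We may assume $A\ne0$. Lemma 2 with large $J$ gives a finitely supported random vector $\theta^\circ\in A[-1,1]^p$ with $\operatorname{mmse}(\theta^\circ\mid\theta^\circ+z)\ge d/200$.

Put $\theta=\theta^\circ/\sqrt2$, $Y_0=\theta+z_0$ and $Y_1=\theta+z_1$. The pair $(Y_0,Y_1)$ carries the same information as $\sqrt2\,\theta+z$. By (F1),
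$$I(\theta;Y_1\mid Y_0)=\frac12\int_1^2\operatorname{mmse}(\theta\mid\sqrt t\,\theta+z)\,dt\ge\frac d{800}.$$

Let $\eta=1/80$. Choose a sign vector $s$, as a function of $\theta$, so that $\theta'=As$ satisfies $\|\theta'-\eta\theta\|^2\le\delta$. Put $Y'=\theta'+z'$. By the chain rule,
$$I(\theta;Y_1\mid Y_0)\le I(\theta;Y'\mid Y_0)+I(\theta;Y_1\mid Y_0,Y').$$

The first term on the right equals $I(\theta';Y'\mid Y_0)$. By (F2) and (A.2), it is at most
$$\tfrac12E\|\theta'-\eta\Sigma HY_0\|^2\le\delta+2\eta^2d=\delta+d/3200.$$
By (F2), the second term is at most
$$\tfrac12E\|\theta-\eta^{-1}E(\theta'\mid Y')\|^2\le\eta^{-2}(\delta+r_\pm).$$
Thus $3d/3200\le\delta+6400(\delta+r_\pm)$. ∎

We now show that a small risk on the vertices forces such an approximation.

**Lemma 4.** *Suppose $\max_j\|a_j\|\le\kappa$, where $\kappa\ge1$. Then the hypothesis of Lemma 3 holds with $\delta=C\kappa^2r_\pm/\Phi(-\kappa)$.*

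*Proof.* *Step 1: a subspace outside which all columns are short.* Let $\tau^2=1/160$. Choose a set $S$ of columns that maximizes $\tau^{-2|S|}\det(A_S^TA_S)$, where the empty set has value one. Put $m=|S|$ and $G=A_S^TA_S$, and let $P$ be the projection onto the span of these columns.

Adding a column multiplies the Gram determinant by its squared distance from the current span. Comparing $S$ with the sets obtained by adding or deleting one column therefore gives
$$\|(I-P)a_j\|\le\tau\ \text{ for all }j,\qquad (G^{-1})_{jj}\le\tau^{-2}\ \text{ for }j\in S. \tag{A.5}$$

*Step 2: the risk bounds the dimension $m$.* Suppose $m\ge1$. By (A.5), $\operatorname{tr}G^{-1}\le m/\tau^2$. So at least $m/2$ eigenvalues of $G$ are at least $\tau^2/2$.

Apply (F5) to the projection $L$ onto the corresponding eigenvectors, and note that $G\succeq\tau^2L/2$. If $m\ge8$, we obtain $S'\subset S$ with
$$|S'|\ge m/16,\qquad\|Av\|^2\ge\tau^2\|v\|^2/16\quad\text{for all }v\text{ supported on }S'.$$
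If $m<8$, any single element of $S$ serves as $S'$, since its column has norm at least $\tau$.

Put independent uniform signs on $S'$, and fix all other signs. Let $\bar s$ be the posterior mean of $s$ given $As+z$. Even with the other signs revealed, a test of $s_j$, $j\in S'$, errs with probability at least $\Phi(-\|a_j\|)\ge\Phi(-\kappa)$. Hence $E(s_j-\bar s_j)^2\ge\Phi(-\kappa)$. Since $s-\bar s$ is supported on $S'$,
$$r_\pm\ge E\|A(s-\bar s)\|^2\ge\tau^2m\,\Phi(-\kappa)/256. \tag{A.6}$$
This bound on $r_\pm$ is trivially true when $m=0$.

*Step 3: the risk bounds the rounding error.* Fix $b\in[-1,1]^p$. By (A.5), the vectors
$$v_j=\frac1{\sqrt2}\Big\{\frac{Pa_j}\kappa+\frac{(I-P)a_j}\tau\Big\}$$
have norm at most one. Draw $s$ according to (F4), and put
$$\omega_1=PA(s-b),\qquad\omega_2=(I-P)A(s-b).$$
The vector $\omega_1$ has variance proxy $80\kappa^2$ and lies in a space of dimension $m$. Thus $E\|\omega_1\|^2\le80\kappa^2m$. The vector $\omega_2$ has variance proxy $80\tau^2=1/2$.

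Now use the law of $s$ as a prior, and let $Y=As+z$. Since $\omega_2$ is a projection of $As$ up to a known shift, $\operatorname{mmse}(\omega_2\mid Y)\le r_\pm$. By (F3), data processing, and (F2) with $f=Ab$,
$$
\begin{aligned}
E\|\omega_2\|^2&=\operatorname{mmse}(\omega_2\mid Y)+E\|E(\omega_2\mid Y)\|^2\\
&\le r_\pm+I(As;Y)\\
&\le r_\pm+\tfrac12E\|\omega_1\|^2+\tfrac12E\|\omega_2\|^2 .
\end{aligned}
$$
Rearranging gives $E\|\omega_2\|^2\le2r_\pm+E\|\omega_1\|^2$. Hence
$$E\|A(s-b)\|^2\le2r_\pm+160\kappa^2m.$$
Some realization of $s$ satisfies this bound, and (A.6) completes the proof. ∎

*Proof of Theorem 1.* Let $A=(\Delta/\sigma)X$. Obtain $A'$ from $A$ by setting to zero the $N_\kappa$ columns of norm greater than $\kappa$.

Choose $v_0$ with $v_0\pm\Delta\in V$. Fix the coefficients of the removed taxa at $v_0+\Delta$, and let the others be $v_0+\Delta s_j$ with $s_j=\pm1$. Subtracting a known vector from $y$ shows that $R(V^p)\ge\sigma^2r_\pm(A')/n$.

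For $\kappa\ge1$ we have $\Phi(-\kappa)\ge c\kappa^{-1}e^{-\kappa^2/2}$. Lemmas 3 and 4 therefore give
$$r_\pm(A')\ge c\,\kappa^{-3}e^{-\kappa^2/2}d_{A'}.$$

Let $Q_*$ solve (3) for $A$. The matrices $AQ_*^{1/2}$ and $A'Q_*^{1/2}$ differ by a matrix of rank at most $N_\kappa$. So the $(i+N_\kappa)$th largest singular value of the first is at most the $i$th largest of the second. Applying (A.3) to $A'$, we get
$$d_A=\operatorname{df}(AQ_*A^T)\le N_\kappa+\operatorname{df}(A'Q_*A'^T)\le N_\kappa+2d_{A'}.$$
This proves (4).

For (5), take $\kappa^2=\Lambda$. Since $\sum_j\|a_j\|^2=nh\Delta^2/\sigma^2=(\Lambda-1)d_A$, we have $N_\kappa\le(1-1/\Lambda)d_A$. Substituting in (4) finishes the proof. ∎

*Proof of Corollary 1.* Lemma 1 shows that 4 implies 3. The inclusions $V^p\subset\mathcal E(K,M)\subset[-M,M]^p$ show that 3 implies 2 and that 2 implies 1.

If 4 fails, then $D(\Delta)\ge\epsilon>0$ along a subsequence. There $1\le\Lambda\le1+\Delta^2/\epsilon$. By (5), $R(V^p)$ stays away from zero along this subsequence, so 1 fails. ∎

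### A.5 The Examples

*Proof of Proposition 1.* With $A=(\Delta/\sigma)X$ we have $A^TA=\kappa^2I$, so $N_\kappa=0$. By Hadamard's inequality, $Q_*=I$ solves (3). Hence $D(\Delta)=\Delta^2/(1+\kappa^2)$. Since $h=1$, we get $\Lambda=2+\kappa^2$.

Round the mean response of each taxon to a nearest point of $V$. The noise in that mean is $(\Delta/\kappa)Z$ with $Z\sim N(0,1)$. The error after rounding is at most $2(\Delta/\kappa)|Z|\,1\{|Z|\ge\kappa\}$. The claim follows from $\Delta^2/\kappa^2\le2D(\Delta)$ and
$$E(Z^2;|Z|\ge\kappa)\le4\kappa e^{-\kappa^2/2}/\sqrt{2\pi}.$$ ∎

*Proof of Proposition 2.* *Choice of mixtures.* Put $\gamma=(2\ell^2K^{2\ell})^{-1}$. Let $\Gamma\subset[-1,1]$ be a finite set within distance $\gamma/(8\ell)$ of every point of $[-1,1]$.

Consider sets $W,W'\subset\Gamma$ of size at most $K$. Call $u\in[1,2]^\ell$ *bad* for $(W,W')$ if some $w\in(W-W')^\ell$ has $\|w\|_\infty\ge1/\ell$ and $|\langle u,w\rangle|\le\gamma$. Here $W-W'$ is the set of differences.

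For a uniform $u$, each such $w$ contributes probability at most $2\gamma\ell$. So $u$ is bad with probability at most $2\gamma\ell K^{2\ell}=1/\ell$. There are finitely many pairs $(W,W')$. By the law of large numbers, for some $m$ there are $u_1,\dots,u_m$ of which at most $2m/\ell$ are bad for each pair.

Take $p=m\ell$ taxa in $m$ blocks of size $\ell$. Let $\pi_k=u_k/\|u_k\|_1$, viewed as a composition on block $k$. Put $N=64\ell^3\gamma^{-2}=256\ell^7K^{4\ell}$.

*A deterministic inequality.* Let $\beta,\beta'\in\mathcal E(K,M)$, and let $v=(\beta-\beta')/M$, with blocks $v_k$. Round the distinct values of $\beta/M$ and $\beta'/M$ to $\Gamma$. This gives a pair $(W,W')$ and a difference vector $w$ with $\|v-w\|_\infty\le\gamma/(4\ell)$.

Every block has $\|v_k\|^2\le4\ell$, so the bad blocks contribute at most $8m$ to $\|v\|^2$. A block that is not bad falls under one of two cases.

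- If $\|w_k\|_\infty<1/\ell$, then $\|v_k\|^2\le4$.
- Otherwise $|\langle u_k,w_k\rangle|>\gamma$. Since $\|u_k\|_1\le2\ell$, this gives $|\langle\pi_k,v_k\rangle|\ge\gamma/(4\ell)$. Hence $\|v_k\|^2\le N\langle\pi_k,v_k\rangle^2$.

In total,
$$\|v\|^2\le N\sum_k\langle\pi_k,v_k\rangle^2+12m. \tag{A.7}$$

*The design.* Let $t=\lceil\sigma^2/M^2\rceil$, so that $1\le tM^2/\sigma^2\le2$. Let the rows of $X^{(1)}$ be $tN$ copies of each $\pi_k$. Form $X$ by appending $t$ copies of each coordinate vector. Then $n=tm(N+\ell)$, and (A.7) gives
$$\|X(\beta-\beta')\|^2\le2\|X^{(1)}(\beta-\beta')\|^2+24\sigma^2m .$$

Let $\hat\beta$ be a least squares estimator over the compact set $\mathcal E(K,M)$, computed from the samples in $X^{(1)}$. Then $\|X^{(1)}(\hat\beta-\beta^*)\|$ is at most twice the norm of the projection of their noise onto the column space of $X^{(1)}$. That space has dimension $m$. Hence $R(\mathcal E(K,M))\le32\sigma^2m/n$.

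Finally, $A=(M/\sigma)X$ satisfies $A^TA\succeq I$. So (A.3) with $Q=I$ gives $d(M)\ge p/4$, while $d(M)\le\operatorname{rank}\Sigma\le p$. It follows that $R(\mathcal E(K,M))\le128D(M)/\ell$ and
$$1+N/\ell\le M^2/D(M)\le8(1+N/\ell).$$
The logarithms of both ends are of order $\ell\log K$. ∎

*Proof of Proposition 3.* Here $A=\sqrt p\,X$. Let $Q=I-\mathbf 1\mathbf 1^T/p$ and $u_i=\sqrt p\,Qx_i$. Then $G=AQA^T$ is the Gram matrix of the $u_i$. The Dirichlet moments give
$$Eu_iu_i^T=\frac Q{p+1},\qquad E\|u_i\|^4\le p^2E\|x_i\|^4=\frac{4p^2(p+5)}{(p+1)(p+2)(p+3)}\le4 .$$
Hence $E\operatorname{tr}G\ge0.8n$ and $E\operatorname{tr}G^2\le4n+n^2/p\le5n$.

For $x\ge0$ we have $x/(1+x)\ge x/10-x^2/100$. Together with (A.3), this gives $E\,d(M)\ge0.015n$. Also $E\|A\|_F^2\le2n$, so $EN_{20}\le0.005n$. Take expectations in (4) with $\kappa=20$. ∎

*Proof of Proposition 4.* *The design.* Put $\eta=n^{-1/2}$, $q=\lceil3n^{3/2}\rceil$ and $p=n+2q$. Taxa $1,\dots,n$ are *private*. The other taxa are *shared*, and they form two sets $U_1,U_2$ of size $q$.

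Sample $i$ gives mass $\eta$ to taxon $i$. It spreads the remaining mass evenly over $U_1$ if $i\le n/2$, and over $U_2$ otherwise. Averaging $y$ within each half of the sample has risk at most $\eta^2M^2+2\sigma^2/n$ on the cube. This proves the first claim.

Let $\beta^*$ equal $M$ on the taxa present in the first half, and $-M$ on the others. Then $\mu=X\beta^*$ equals $M$ on the first half and $-M$ on the second.

*Optimality conditions.* Let $\lambda>0$, let $\hat\beta$ solve (2), and put $\hat\varepsilon=y-X\hat\beta$. Then
$$X_j^T\hat\varepsilon=n\lambda\zeta_j,\qquad\zeta_j=\sum_{k\ne j}\zeta_{jk}.$$
Here $\zeta_{jk}=-\zeta_{kj}\in[-1,1]$, and $\zeta_{jk}=\operatorname{sign}(\hat\beta_j-\hat\beta_k)$ when the two coefficients differ. For a private taxon the condition reads $\eta\hat\varepsilon_i=n\lambda\zeta_i$. Substituting this into the condition for a shared taxon $j$, and using $|\zeta_i|\le p\le3q$, gives
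$$|\zeta_j|\le\frac{np}{2q\eta}\le\frac q2 .$$

*All shared taxa are fused.* Suppose not. Split the shared taxa by a threshold that lies strictly between two of their fitted values and equals none of them. Let $F$ be a side with $1\le|F|\le q$. In $\sum_{j\in F}\zeta_j$, the pairs within $F$ cancel, and the pairs across the threshold all have the same sign. Hence
$$\Big|\sum_{j\in F}\zeta_j\Big|\ge|F|(q-n)>|F|\,q/2,$$
a contradiction. So the shared taxa have a common fitted coefficient $\nu$.

*The loss.* If $\hat\beta_i=\nu$, the fitted value of sample $i$ is $\nu$. Otherwise $2q-n\le|\zeta_i|\le2q+n$. In that case the prediction error is $\varepsilon_i-\hat\varepsilon_i$, where
$$T\le|\hat\varepsilon_i|\le2T,\qquad T=n\lambda(2q-n)/\eta .$$

On at least one half of the sample, $|\nu-\mu_i|\ge M$. On that half, the absolute error is at least $\min(M,\sigma/4)$ at the following samples:

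- those with $|\varepsilon_i|\le\sigma/4$, if $T\ge\sigma/2$;
- those with $|\varepsilon_i|\ge5\sigma/4$, if $T<\sigma/2$.

For $\lambda=0$ the fit interpolates $y$, because $X$ has rank $n$. The conclusion of the second case then holds as well.

Each of the two noise events has probability above $0.19$. By Hoeffding's inequality, with probability at least $1-4e^{-n/125}$, each occurs at least $n/20$ times in each half. On this event, the loss is at least $\min(M^2,\sigma^2/16)/20$ for all $\lambda\ge0$. ∎
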